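# How Narrow Can a Drafter Be? Exact Limits on Certified Acceptance in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharma (2026) gives certificates under which a speculative draft must be accepted. A greedy tree with $m$ branches needs only a margin of order $m$, and relaxed acceptance needs no margin. These guarantees assume that the drafter tracks the whole target distribution. We determine how much of them can be kept by a narrow drafter, whose final hidden state has $k$ coordinates and may be perturbed by $\delta$.

For multiplicative and entropy-based acceptance, the smallest possible fraction of uncertified steps is $\Theta(\delta^{\lceil mk/(m+1)\rceil})$ whenever $m+1$ is a prime power. The arithmetic condition is necessary: for every other $m$, and infinitely many $k$, we construct drafters that beat the formula. For greedy trees the exponent is $\min\{k,m\}$. For additive relaxation by $t$, and $m+1$ a prime power, every step can be certified exactly when $k>(1+1/m)(\lfloor 1/t\rfloor-1)$. Finally, for an ordinary softmax draft head and a sufficiently wide target, the multiplicative and entropy-based exponent is $\lceil k/2\rceil$ for every $m$, so branching does not improve it.

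## 1 Introduction

In speculative decoding, a cheap drafter proposes tokens and the target model checks them in parallel (Leviathan et al., 2023; Chen et al., 2023). Many systems use a deterministic check, which requires a proposed token to be the target's favourite or close enough to it.

Sharma (2026) computed the least KL divergence at which such checks can fail, and drew two conclusions. First, a tree with $m$ branches is safe unless the target's top $m+1$ tokens are nearly tied. Second, additive, multiplicative and entropy-based relaxations are safe even at ties.

Both conclusions require a small divergence, which a narrow drafter may be unable to deliver. Yet narrow drafters work well in experiments (Plaksin et al., 2026; Valliappan et al., 2026). This is possible because acceptance needs only one good token, and not a good distribution. We therefore ask for the best guarantee that any drafter of a given width can have.

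We let the drafter read the target's hidden state $h\in\mathbb R^d$ and compress it to $\mathbb R^k$ by an arbitrary 1-Lipschitz map. A step is certified if no perturbation of the compressed state smaller than $\delta$ causes a rejection. At full width $k=d$, Sharma's bounds leave a fraction $O(\delta^m)$ of steps uncertified for greedy trees, and none for the three relaxations. We find the optimal fraction for narrow drafters.

We prove the following.

- **An exact exponent.** Suppose that the criterion rejects tokens of negligible probability and accepts only tokens among the target's top $g$, where $1\le g\le\infty$. If $m+1$ is a prime power and $d>m(k+2)$, the optimal uncertified fraction is $\Theta(\delta^s)$ with
$$s=\min\Big\{g+m-1,\ \Big\lceil\frac{mk}{m+1}\Big\rceil\Big\}.$$
The lower bound holds for every decoder and almost every target head (Theorem 4.7).
- **Which guarantees survive.** The rate $\delta^m$ for greedy trees cannot be improved, but it needs only width $m$. The margin-free guarantee is lost for multiplicative and entropy-based acceptance. For additive acceptance it survives down to an explicit width that does not depend on the vocabulary (Sections 4.5–4.7).
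- **Softmax heads.** If the drafter proposes the top $m$ tokens of a softmax layer and $d$ is large, the exponent is $\min\{g+m-1,\lceil k/2\rceil\}$ (Theorem 5.3).
- **Other branching factors.** If $m+1$ is not a prime power, the first formula fails. For $m=5$ and $k=12$ it gives $10$, whereas the true exponent is $11$ (Theorem 5.4).

## 2 Related Works

**Acceptance theory.** The closest work is Sharma (2026), from which we take the criteria, the higher-order margins and the idea of a local certificate. It places no constraint on the drafter's size, and it analyzes trees only under strict greedy acceptance. Kobus and Gündüz (2025), Pankratov and Alistarh (2025) and Pan (2026) bound the accepted length in terms of a different resource, the number of drafted tokens.

**Narrow output layers.** SlimSpec factorizes the draft head (Plaksin et al., 2026), and NarrowSpec reduces the drafter's hidden width (Valliappan et al., 2026). The limited expressiveness of such layers is known as the softmax bottleneck (Yang et al., 2018). Rauh (2013) showed that every proper exponential family is at KL divergence at least $\log 2$ from some distribution. This is also Sharma's ceiling for single-token certificates. Zucchet et al. (2026) bound the dimension needed to represent all distributions of a given support size. These results concern the representation of distributions. Our lower bounds apply even though the drafter has only to name one acceptable token.

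**Geometric tools.** Lipschitz encoders appear in the stable manifold widths of Cohen et al. (2022), which refine the widths of DeVore et al. (1989). We use two published topological results, stated below as Theorems A and B. Our main construction is the Lovász extension (Lovász, 1983) of a generic set function, analyzed by a dimension count in the tradition of Hurewicz (1933). The softmax construction uses the classical proof that cyclic polytopes are neighborly (Gale, 1963). The matching lower bound uses random sampling in the manner of Clarkson and Shor (1989).

## 3 Preliminaries

### 3.1 Target Models

The target has a finite vocabulary $V$ with $|V|>d$. At hidden state $h\in\mathbb R^d$ its distribution is
$$p_h(v)\propto\exp(\langle w_v,h\rangle+\beta_v).$$
We assume that any $d+1$ of the vectors $w_v$ are affinely independent, which holds for almost every head. The state $h$ has a law $\mu$ whose density is continuous, positive and $O((1+|h|)^{-d-1})$. Finite mixtures of nondegenerate Gaussians are examples.

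Write $p_{[1]}\ge p_{[2]}\ge\cdots$ for the sorted probabilities. The margin of order $s$ is $\gamma_s(p)=p_{[1]}-p_{[s+1]}$.

### 3.2 Acceptance Criteria

A *criterion* consists of a gate $g\in\{1,2,\dots,\infty\}$ and a continuous function $\theta$ on the closed probability simplex with $\theta(p)<p_{[1]}$. It accepts a token $y$ when
$$p(y)>\theta(p)\qquad\text{and}\qquad |\{v:p(v)>p(y)\}|<g.$$
Up to the indexing of the gate and its treatment of ties, this covers the criteria of Sharma (2026).

| Criterion | $\theta(p)$ | $g$ |
|---|---|---|
| Strict greedy | $p_{[1]}/2$ (immaterial) | $1$ |
| Additive, $0<t<1$ | $p_{[1]}-t$ | $\infty$ |
| Multiplicative, $0<\alpha<1$ | $\alpha p_{[1]}$ | $\infty$ |
| Top-$g$ relaxed | either of the previous two | finite |
| Entropy-based, $\epsilon_0>0$, $0<\delta_0<1$ | $\min\{\epsilon_0,\delta_0e^{-H(p)}\}$ | $\infty$ |

A *list* is a set of $m$ tokens, representing one level of a draft tree. It is accepted if at least one of its tokens is.

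A criterion is *$j$-selective* if $\theta(x)>0$ for every distribution $x$ supported on at most $j+1$ tokens. The greedy, multiplicative and entropy-based thresholds are $j$-selective for all $j$. The additive threshold is $j$-selective exactly when $(j+1)t<1$.

### 3.3 Drafters and Certificates

A *drafter of width $k$*, where $1\le k\le d$, consists of a 1-Lipschitz encoder $\phi:\mathbb R^d\to\mathbb R^k$ and an arbitrary decoder that outputs a list at each $z\in\mathbb R^k$.

A *softmax decoder* outputs the $m$ tokens with the largest logits $\langle u_v,z\rangle+c_v$. As in Sharma (2026), ties are resolved in the worst way, so it can output any valid top-$m$ list.

The drafter's *certificate* at $h$ is
$$\rho(h)=\inf\{|z-\phi(h)|:\ \text{the decoder can output at } z \text{ a list that } p_h \text{ rejects}\}.$$
The quantity we study is the optimal uncertified fraction
$$F(\delta)=\inf_{\text{drafters of width }k}\ \mu\{h:\rho(h)<\delta\}.$$
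Restricting to softmax decoders gives $F^{\rm soft}(\delta)\ge F(\delta)$. Allowing Lipschitz constant $L$ amounts to replacing $\delta$ by $\delta/L$.

All bounds hold for sufficiently small $\delta$. Constants may depend on the target, $\mu$, the criterion, $k$ and $m$. They never depend on $\delta$ or on the drafter.

As a baseline, take $k=d$, $\phi(h)=h$ and the target's own head. A perturbation of size $\delta$ then has KL divergence $O(\delta^2)$. Sharma's tree bound certifies every step with $\gamma_m\ge C\delta$, so $F(\delta)=O(\delta^m)$ by Lemma A.2. The relaxed bounds give $F(\delta)=0$ when $g=\infty$.

## 4 Drafters with Arbitrary Decoders

### 4.1 Setup

For $U\subseteq V$, let $\Delta(U)$ be the simplex of distributions on $U$. Let $K_s(U)$ consist of those supported on at most $s$ tokens, which form its $(s-1)$-dimensional skeleton.

Fix a facet of $\operatorname{conv}\{w_v\}$ and let $U_0$ be its set of tokens. By general position, $|U_0|=d$. Finally, put
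$$e_m=\Big\lceil\frac{mk}{m+1}\Big\rceil\le k.$$

The following is the generalized van Kampen–Flores theorem of Sarkaria (1991) and Volovikov (1996), in the form given by Blagojević et al. (2014, Theorem 6.3). It is stated there for maps on the whole simplex, to which any map on a skeleton extends.

**Theorem A.** *Let $r$ be a prime power, $|U|>(r-1)(k+2)$ and $j\ge (r-1)k/r$. Every continuous map $K_{j+1}(U)\to\mathbb R^k$ takes a common value at $r$ points with pairwise disjoint supports.*

### 4.2 General Lower Bound

Call a decoder *blocked* on $K=K_{j+1}(U)$ if, for every continuous $f:K\to\mathbb R^k$, there is an $x\in K$ such that the decoder can output at $f(x)$ a list disjoint from $\operatorname{supp}x$.

Being blocked supplies only one bad point. We obtain a set of positive measure by sliding a copy of $K$ through the hidden space.

**Lemma 4.1 (Reduction to sparse distributions).** *Let the criterion be $j$-selective and let $U\subseteq U_0$. Every drafter whose decoder is blocked on $K=K_{j+1}(U)$ satisfies $\mu\{\rho<\delta\}\ge c\delta^j$.*

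*Proof.* The threshold $\theta$ has a positive minimum on $K$. By Lemma A.1 and uniform continuity, there are a Lipschitz map $\iota:K\to\mathbb R^d$ and a radius $R>0$, both independent of the drafter, such that
$$|h-\iota(x)|\le 2R\quad\Longrightarrow\quad p_h\text{ rejects every token outside }\operatorname{supp}x.\tag{1}$$

For each $u$ in the ball $B(0,R)$, apply the hypothesis to the map $x\mapsto\phi(\iota(x)+u)$. This gives a point $x_u$, a state $h_u=\iota(x_u)+u$, and a list that misses $\operatorname{supp}x_u$ and can be output at $\phi(h_u)$. By (1), this list is rejected throughout $B(h_u,R)$. Hence, for $\delta\le R$,
$$\rho(h)\le|\phi(h)-\phi(h_u)|<\delta\qquad\text{whenever }|h-h_u|<\delta.$$

Let $Z$ be a maximal $2\delta$-separated subset of $\{h_u\}$. Since $u=h_u-\iota(x_u)$, every $u\in B(0,R)$ lies within $2\delta$ of the set $h'-\iota(K)$ for some $h'\in Z$. The set $\iota(K)$ is a Lipschitz image of a complex of dimension at most $j$, so it is covered by $O(\delta^{-j})$ balls of radius $\delta$. Therefore
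$$\operatorname{vol}B(0,R)\le C|Z|\delta^{d-j}.$$
The open $\delta$-balls around the points of $Z$ are disjoint. They lie in a fixed compact set, on which the density of $\mu$ is bounded below. Their total measure is thus at least $c'|Z|\delta^d\ge c\delta^j$. ∎

**Theorem 4.2 (Width bound).** *Let $r>m$ be a prime power and let $d>(r-1)(k+2)$. If the criterion is $e_{r-1}$-selective, then $F(\delta)\ge c\delta^{e_{r-1}}$.*

*Proof.* Take $j=e_{r-1}$ and $U=U_0$. For any continuous $f$, Theorem A gives $r$ points with disjoint supports and a common image. A list output there has fewer than $r$ tokens, so it misses one of the supports. Every decoder is therefore blocked, and Lemma 4.1 applies. ∎

A finite gate creates a second obstruction, which does not depend on the width.

**Theorem 4.3 (Gate bound).** *If $g+m\le d$, then $F(\delta)\ge c\delta^{g+m-1}$.*

*Proof.* Choose $U\subseteq U_0$ with $|U|=g+m$. Lemma A.1 gives a state $h^\circ$ at which the tokens of $U$ are tied and lie strictly above all others. The states at which they are tied form an affine subspace of codimension $g+m-1$. Within this subspace and a small fixed neighborhood of $h^\circ$, choose $\Omega(\delta^{g+m-1-d})$ points that are $2\delta$-separated.

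Let $h'$ be one of these points, and let $L$ be a list output at $\phi(h')$. Choose $G\subseteq U\setminus L$ with $|G|=g$. By affine independence, the open cone
$$C_G=\{u:\langle w_v-w_{v'},u\rangle>0\text{ for all }v\in G,\ v'\in U\setminus G\}$$
is nonempty. On $(h'+C_G)\cap B(h',\delta)$, the tokens of $G$ lie strictly above all others. There $L$ is rejected, so $\rho<\delta$.

There are finitely many cones $C_G$, so each of these disjoint sets has measure $\Omega(\delta^d)$. Summing over $h'$ gives the bound. ∎

Both theorems also hold for the actual rejection probability when the decoder is measurable and the perturbation is uniform on the $\delta$-ball. In Theorem 4.2, one of the $r$ supports is then missed with probability at least $1/r$. In Theorem 4.3, some $G$ is missed with probability at least $1/\binom{g+m}{g}$. Moving the center of the ball by $\epsilon\delta$ changes these probabilities by at most $k\epsilon$. The same counts therefore apply to balls of radius $\epsilon\delta$, for a small fixed $\epsilon$.

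### 4.3 General Upper Bound

Fix $1\le s\le k$ and write $K=K_s(V)$. A list is *good* at $x\in K$ if it contains a token $y$ with $x(y)>0$ and $|\{v:x(v)>x(y)\}|<g$.

A Lipschitz map $f:K\to\mathbb R^k$ is *decodable* if there are a decoder $\Lambda$ and a radius $\rho_0>0$ with the following property: whenever $|z-f(x)|<\rho_0$, every list that $\Lambda$ can output at $z$ is good at $x$.

**Lemma 4.4 (From sparse distributions to drafters).** *Suppose a decodable map exists. For every small $\delta$, there is a drafter with $\rho(h)\ge\delta$ whenever $\gamma_s(p_h)\ge C\delta$. Its decoder is $\Lambda$ composed with a dilation, and it satisfies $\mu\{\rho<\delta\}=O(\delta^s)$.*

*Proof.* Let $\kappa=\min_p(p_{[1]}-\theta(p))>0$, and define
$$\sigma_p(v)=\big(p(v)-\max\{p_{[s+1]},\,p_{[1]}-\kappa\}\big)_+ .$$
This vector has at most $s$ nonzero entries, and $\|\sigma_p\|_1\ge\min\{\gamma_s(p),\kappa\}$. When $\gamma_s(p)>0$, put $x_p=\sigma_p/\|\sigma_p\|_1\in K$.

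If $x_p(y)>0$, then $p(y)>\theta(p)$, and every token more probable than $y$ has larger weight in $x_p$. So a list that is good at $x_p$ is accepted by $p$.

For $0<\eta\le\kappa$, let $\Omega=\{h:\gamma_s(p_h)\ge\eta\}$. The map $h\mapsto\sigma_{p_h}$ is Lipschitz, and its $\ell_1$ norm is at least $\eta$ on $\Omega$. Hence $h\mapsto f(x_{p_h})$ is $(C_1/\eta)$-Lipschitz on $\Omega$, with $C_1$ independent of $\eta$.

Set $\phi(h)=(\eta/C_1)f(x_{p_h})$ on $\Omega$, and extend it to a 1-Lipschitz map on $\mathbb R^d$ by Kirszbraun's theorem. Decode $z$ as $\Lambda(C_1z/\eta)$. Then $\rho\ge\eta\rho_0/C_1$ on $\Omega$. Take $\eta=C_1\delta/\rho_0$ and apply Lemma A.2. ∎

Put $b(a)=\max\{1,a-g+1\}$, which equals $1$ when $g=\infty$.

**Lemma 4.5 (Local decoding).**

*(i) If $x$ has exactly $a$ modes, then any list containing $b(a)$ of them is good throughout a neighborhood of $x$.*

*(ii) A Lipschitz map $f$ is decodable if every fiber $f^{-1}(z)$ has a neighborhood on which a single list is good.*

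*Proof.* (i) Near $x$, these $a$ tokens remain positive and above all others. At most $a-b(a)<g$ tokens lie above the best listed one.

(ii) For each list $L$, let $G_L$ be the interior, relative to $K$, of the set where $L$ is good. If some $G_L$ equals $K$, always output that list. Otherwise consider
$$z\mapsto\max_L\operatorname{dist}\big(z,f(K\setminus G_L)\big).$$
This function is continuous and tends to infinity with $|z|$. It is positive by the hypothesis and the compactness of the sets $f(K\setminus G_L)$. Let $\rho_0$ be its minimum, and let $\Lambda(z)$ be a maximizing list. ∎

**Theorem 4.6 (Construction).** *For every criterion and every $m$, a decodable map exists with $s=\min\{g+m-1,e_m\}$. Consequently $F(\delta)=O(\delta^s)$.*

*Proof.* Every $x\in K$ has a unique representation
$$x=\sum_S\lambda_S(x)\operatorname{Unif}(S)\tag{2}$$
as a convex combination over a chain of nonempty sets of size at most $s$. Explicitly, the set of the $i$ most probable tokens has weight $i(x_{[i]}-x_{[i+1]})$. These weights are the coordinates of $x$ in the barycentric subdivision of $K$. The smallest set with positive weight is the set of modes of $x$.

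Choose points $z_S\in\mathbb R^k$ generically, in the sense of Lemma A.3, and let
$$f(x)=\sum_S\lambda_S(x)z_S.\tag{3}$$
This map is piecewise linear on a compact polyhedron, and hence Lipschitz.

Fix a nonempty fiber of $f$. Let $S_1,\dots,S_\ell$ be the distinct sets of modes that occur in it, and put $a_i=|S_i|$. For each $i$, choose a point $x_i$ of the fiber whose set of modes is $S_i$.

We have $\lambda_{S_i}(x_i)>0$, while $\lambda_{S_i}(x_j)=0$ unless $S_j\subseteq S_i$. Ordering the sets by size gives a triangular matrix, so the vectors $\lambda(x_i)$ are linearly independent. The chain of $x_i$ has at most $s-a_i+1$ members. Lemma A.3 therefore gives
$$\sum_{i=1}^{\ell}(s-a_i)\ge(\ell-1)k.\tag{4}$$

We claim that $\sum_i b(a_i)\le m$. There are two cases.

(a) Suppose every $a_i\le g$. Then the sum equals $\ell$. If $\ell\ge m+1$, then (4) gives $s-1\ge(\ell-1)k/\ell\ge mk/(m+1)$. This contradicts $s\le e_m$.

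(b) Suppose some $a_i$, say $a_1$, exceeds $g$. Since $s\le k$, inequality (4) gives
$$s-a_1\ge\sum_{i\ge2}(k-s+a_i)\ge\sum_{i\ge2}a_i .$$
Thus $\sum_i b(a_i)\le\sum_i a_i-g+1\le s-g+1\le m$.

Take $b(a_i)$ tokens from each $S_i$ and pad the result to a list. By Lemma 4.5(i), this list is good near every point of the fiber. Lemmas 4.5(ii) and 4.4 finish the proof. ∎

### 4.4 Exact Exponent

**Theorem 4.7 (Exact exponent).** *Let $r$ be the least prime power greater than $m$. Suppose that $d>(r-1)(k+2)$ and that the criterion is $e_{r-1}$-selective. Then*
$$c\,\delta^{\min\{g+m-1,\;e_{r-1}\}}\le F(\delta)\le C\,\delta^{\min\{g+m-1,\;e_m\}}.$$
*In particular, if $m+1$ is a prime power, then*
$$F(\delta)=\Theta(\delta^s),\qquad s=\min\Big\{g+m-1,\Big\lceil\frac{mk}{m+1}\Big\rceil\Big\}.$$

*Proof.* Combine Theorems 4.2, 4.3 and 4.6. Theorem 4.3 is needed only when $g+m-1<e_{r-1}$, and in that case $g+m\le k\le d$. ∎

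In the prime power case, $s$ is also the highest order of margin in which a guarantee can be stated. Our drafter certifies every step with $\gamma_s\ge C\delta$. For no constant $C'$ can drafters certify every step with $\gamma_{s+1}\ge C'\delta$, because Lemma A.2 would then give $F(\delta)=O(\delta^{s+1})$.

Some narrowness assumption is necessary. If $|V|\le m(k+1)$, split $V$ into $k+1$ blocks of size at most $m$, and encode the $k$ differences between the largest probability in one block and those in the others. The decoder can then name a block containing a token whose probability is within $O(\delta)$ of the maximum. When $g=\infty$, this gives $F(\delta)=0$.

### 4.5 Greedy Decoding

**Corollary 4.8.** *For strict greedy acceptance, any $m$, and $d$ as in Theorem 4.7, we have $F(\delta)=\Theta(\delta^{\min\{k,m\}})$.*

*Proof.* We have $e_m=k-\lfloor k/(m+1)\rfloor$, so $\min\{m,e_m\}=\min\{m,k\}$. Since $e_m\le e_{r-1}\le k$, the two exponents in Theorem 4.7 coincide. ∎

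Thus the order of the margin $\gamma_m$ in Sharma's tree bound is optimal among all ways of choosing the branches. It is attained at width $m$, and at no smaller width.

### 4.6 Additive Relaxed Acceptance

**Corollary 4.9.** *Consider additive relaxation with $g=\infty$. Let $m+1$ be a prime power and let $d>m(k+2)$. A drafter with $\inf_h\rho(h)>0$ exists if and only if*
$$k>\Big(1+\frac1m\Big)\big(\lfloor 1/t\rfloor-1\big).$$

*Proof.* Put $s=e_m$. The displayed condition is equivalent to $s\ge\lfloor1/t\rfloor$, that is, to $(s+1)t>1$.

Suppose $(s+1)t>1$. If $p_{[1]}<t$, every token is accepted. Otherwise $\gamma_s(p)\ge t-1/(s+1)>0$. For small $\delta$, the drafter of Theorem 4.6 therefore has $\rho\ge\delta$ everywhere.

If $(s+1)t<1$, the criterion is $s$-selective, and Theorem 4.2 rules out such a drafter.

Finally, suppose $(s+1)t=1$, and fix a drafter and $\delta>0$. Take $\iota$ from Lemma A.1 with $U=U_0$ and accuracy $\eta$. Theorem A gives an $x\in K_{s+1}(U_0)$ and a list output at $\phi(\iota(x))$ that misses $\operatorname{supp}x$. A mode $y$ of $x$ has $x(y)\ge t$.

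By affine independence, a step of length less than $\delta$ from $\iota(x)$ can multiply the odds of $y$ against each other token of $U_0$ by a factor $\lambda>1$ that does not depend on $\eta$. After this step, $y$ has probability at least
$$\frac{\lambda t}{\lambda t+1-t}-O(\eta),$$
where the fraction exceeds $t$. Every listed token has probability $O(\eta)$. For small $\eta$ the list is rejected, so $\inf_h\rho(h)<\delta$. ∎

### 4.7 Multiplicative and Entropy Based Acceptance

**Corollary 4.10.** *For multiplicative or entropy-based acceptance of a single draft token, with $g=\infty$ and $k\le d-3$, we have $F(\delta)=\Theta(\delta^{\lceil k/2\rceil})$.*

*Proof.* Apply Theorem 4.7 with $m=1$ and $r=2$. ∎

The exponent does not depend on $\alpha$, $\epsilon_0$ or $\delta_0$. However permissive these parameters are, a drafter three coordinates narrower than the target has no uniform certificate. The additive rule behaves differently because it accepts every token once the target is flat enough.

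## 5 Tree Based Acceptance

Without a gate, Theorem 4.7 shows that branching raises the exponent from about $k/2$ towards $k$. We now show that a softmax head cannot obtain this gain. We then show that other decoders can exceed it when $m+1$ is not a prime power.

### 5.1 Upper Bound for Softmax Heads

**Lemma 5.1.** *With $s=\min\{g+m-1,\lceil k/2\rceil\}$, we have $F^{\rm soft}(\delta)=O(\delta^s)$.*

*Proof.* We use $2s-1\le k$ coordinates. Assign distinct real numbers $\xi_v$ to the tokens, and give token $v$ the logit
$$-\xi_v^{2s}+\sum_{i=1}^{2s-1}z_i\xi_v^i .$$
For each nonempty $S$ with $|S|\le s$, choose a nonnegative monic polynomial $\pi_S$ of degree $2s$ whose zero set is $\{\xi_v:v\in S\}$. Its coefficients determine a point $z_S$ at which the logits equal $-\pi_S(\xi_v)$, up to a common constant.

Define $f$ by (3). At $f(x)$ the logits are $-\sum_S\lambda_S(x)\pi_S(\xi_v)$, again up to a constant. Their maximizers are the tokens that belong to every set in the chain of $x$. These are exactly the modes of $x$.

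Suppose that this head does not decode $f$. Then, by compactness, there are $x_n\to x$ and $z_n\to f(x)$ with top-$m$ lists at $z_n$ that are not good at $x_n$. Let $x$ have $a\le s$ modes. For large $n$, these tokens have the largest logits at $z_n$. The list therefore contains $\min\{a,m\}\ge b(a)$ of them, which contradicts Lemma 4.5(i).

Lemma 4.4 now applies, since a dilated softmax decoder is again a softmax decoder. ∎

### 5.2 Lower Bound for Softmax Heads

We use the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. It states that closed sets $C_v\subseteq\Delta(S)$, for $v\in S$, have a common point if $\Delta(S')\subseteq\bigcup_{v\in S'}C_v$ for every nonempty $S'\subseteq S$.

**Lemma 5.2.** *Let $j=\lceil k/2\rceil$ and $|U|\ge(m+k)(k+3)2^{k+3}$. Every softmax decoder is blocked on $K_{j+1}(U)$.*

*Proof.* Suppose that a continuous map $f$ witnesses the contrary. Then, for every nonempty $S\subseteq U$ with $|S|\le j+1$ and every $x\in\Delta(S)$, the logits at $f(x)$ satisfy
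$$\text{largest logit in }S\ >\ m\text{-th largest logit outside }S.\tag{5}$$
These are finitely many strict inequalities on compact sets, so they survive a small perturbation of the head. We may thus assume that the points $(u_v,c_v)\in\mathbb R^{k+1}$ are in general position. At most $k+1$ logits then share a value at any $z$.

Fix such an $S$. For $v\in S$, let $C_v$ be the closed set of $x\in\Delta(S)$ for which fewer than $m$ tokens have a larger logit than $v$ at $f(x)$. Applied to the subsets of $S$, inequality (5) verifies the KKM condition. So the sets $C_v$ have a common point $x$.

Let $E(S)$ be the set of tokens outside $S$ whose logit at $f(x)$ is at least the smallest logit in $S$. Fewer than $m$ of them are strictly above that value and at most $k$ are equal to it, so $|E(S)|<m+k$. A hyperplane in $\mathbb R^{k+1}$ strictly separates the points of $S$ from those of $V\setminus(S\cup E(S))$.

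Now draw a uniformly random sequence of $k+3$ distinct tokens from $U$. Fix a nonempty set of at most $j+1$ positions, and condition on the set $S$ of tokens that occupy them. The probability that some other position falls in $E(S)$ is at most
$$\frac{(k+2)(m+k)}{|U|-k-3}\le2^{-(k+3)}.$$
There are fewer than $2^{k+3}$ such sets of positions. Hence there are $k+3$ points in $\mathbb R^{k+1}$ of which every nonempty subset of size at most $j+1$ is strictly separated from its complement.

By Radon's theorem, these points split into two parts whose convex hulls meet. The smaller part has at most $\lfloor(k+3)/2\rfloor=j+1$ points, which is a contradiction. ∎

**Theorem 5.3 (Exact exponent for softmax heads).** *Let the criterion be $\lceil k/2\rceil$-selective. Suppose that $d\ge(m+k)(k+3)2^{k+3}$, or that $m=1$ and $d\ge k+3$. Then*
$$F^{\rm soft}(\delta)=\Theta\big(\delta^{\min\{g+m-1,\ \lceil k/2\rceil\}}\big).$$

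*Proof.* The upper bound is Lemma 5.1. The lower bound $c\delta^{\lceil k/2\rceil}$ follows from Lemmas 5.2 and 4.1 with $U=U_0$, or from Theorem 4.2 when $m=1$. If $g+m-1<\lceil k/2\rceil$, use Theorem 4.3 instead. ∎

An ordinary head is therefore optimal, up to constants, for a single draft token. With many branches and no gate, it obtains only about half of the best exponent.

### 5.3 Other Branching Factors

The following is Theorem 1.3(a) of Avvakumov et al. (2021). They credit the cases $n\ge3$ to work of Özaydin and of Mabillard and Wagner.

**Theorem B.** *Let $n\ge2$, and suppose that $r\ge2$ is not a prime power. Every finite simplicial complex of dimension $(r-1)n$ has a continuous map to $\mathbb R^{rn}$ under which no $r$ pairwise disjoint faces have a common image point.*

A decoder needs more than this, since $r-1$ tokens must meet all the supports in a fiber. A dimension count supplies the missing step.

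**Theorem 5.4.** *Let $g=\infty$, and suppose that $m+1$ is not a prime power. If $k=(m+1)n$ with $n\ge2$, then*
$$F(\delta)=O(\delta^{e_m+1}).$$
*For multiplicative or entropy-based acceptance with $m=5$, $k=12$ and $d\ge85$, we have $F(\delta)=\Theta(\delta^{11})$, although $e_5=10$.*

*Proof.* Put $r=m+1$ and $s=e_m+1=mn+1$. The complex $K=K_s(V)$ has dimension $(r-1)n$. Let $f_0$ be the map given by Theorem B. The continuous function
$$\max_{i,j}|f_0(x_i)-f_0(x_j)|+\max_{i\ne j}\max_v\min\{x_i(v),x_j(v)\}\tag{6}$$
is positive on $K^r$. It is therefore at least $5\eta$ for some $0<\eta\le1/(3s)$.

Subdivide $K$ finely, so that every simplex has diameter at most $\eta$ in the maximum norm. Refining further if necessary, choose a map $f$ that is affine on each simplex, is generic in the sense of Lemma A.3, and is uniformly within $\eta$ of $f_0$.

In a fiber of $f$, choose a maximal family of points whose carrier simplices share no vertices. Their barycentric coordinate vectors are linearly independent. If the family contained $r+1$ points, Lemma A.3 would give $(r+1)(r-1)n\ge r^2n$, which is false. So it has at most $r$ points. By maximality, every point of the fiber is within $2\eta$ of one of them.

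Each chosen point gives weight at least $1/s\ge3\eta$ to some token. If there are exactly $r$ chosen points, the first term of (6) is at most $2\eta$, so two of them give weight at least $3\eta$ to the same token. In either case, there is a list of $r-1=m$ tokens such that each chosen point gives weight at least $3\eta$ to one of them.

Every point of the fiber then gives weight at least $\eta$ to a listed token. Since $g=\infty$, the list is good on a neighborhood of the fiber. Lemmas 4.5(ii) and 4.4 give $F(\delta)=O(\delta^s)$.

For $m=5$ and $k=12$, Theorem 4.2 with the prime $7$ gives the matching lower bound, because $\lceil 72/7\rceil=11$. ∎

## 6 Numerical Comparison

Table 1 evaluates the exponents at width $k=12$. Table 2 evaluates Corollary 4.9 at the two additive tolerances in the main experiments of Sharma (2026). All entries follow from the results above, for sufficiently large $d$.

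**Table 1.** Exponent of the uncertified fraction at width 12. Larger is better.

| Criterion and decoder | $m=1$ | $2$ | $4$ | $5$ | $8$ |
|---|---|---|---|---|---|
| Greedy, softmax | 1 | 2 | 4 | 5 | 6 |
| Greedy, arbitrary | 1 | 2 | 4 | 5 | 8 |
| Multiplicative or entropy-based, softmax | 6 | 6 | 6 | 6 | 6 |
| Multiplicative or entropy-based, arbitrary | 6 | 8 | 10 | 11 | 11 |

**Table 2.** Least width at which additive acceptance has a uniform certificate.

| Tolerance | $m=1$ | $2$ | $4$ | $8$ |
|---|---|---|---|---|
| $t=0.1$ | 19 | 14 | 12 | 11 |
| $t=0.3$ | 5 | 4 | 3 | 3 |

## 7 Conclusion

The width of a drafter determines how many tied tokens it can handle in a stable way. This number fixes both the order of the margin in the best possible certificate and the exponent of the uncertified fraction. It also separates criteria that look alike under a KL bound. Additive relaxation can be certified everywhere at width about $2/t$, whereas multiplicative and entropy-based acceptance of a single token need almost the full width of the target.

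These results concern the last layer at a single decoding step. The constructions read the target's hidden state, so they show that the lower bounds are sharp but are not fast drafting algorithms. The lower bounds use a hidden-state density that is positive everywhere. We have not estimated the constants, which may be far from one.

Two questions remain. When $m+1$ is not a prime power, we determine the exponent for arbitrary decoders only in some cases, and otherwise bound it by Theorems 4.7 and 5.4. It would also be useful to weaken the exponential requirement on $d$ in Theorem 5.3.

## A Appendix

### A.1 Lemmas on the Target

**Lemma A.1.** *For every nonempty $U\subseteq U_0$ and $0<\eta<1$, there is a Lipschitz map $\iota:\Delta(U)\to\mathbb R^d$ with $\|p_{\iota(x)}-x\|_\infty\le\eta$ for all $x$. Tokens of $U$ with equal weight in $x$ have equal probability under $p_{\iota(x)}$.*

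*Proof.* Put $x'=(1-\eta/2)x+(\eta/2)\operatorname{Unif}(U)$. The vectors $w_v$ with $v\in U$ are affinely independent. So there is a state $h_0(x)$, affine in $\log x'$, at which the target conditioned on $U$ equals $x'$. This state is a bounded Lipschitz function of $x$.

The facet spanned by $U_0$ is a simplex, so $U$ spans a face. Choose $\nu$ such that $\langle w_v,\nu\rangle$ is constant on $U$ and strictly smaller outside $U$. Adding $T\nu$ to $h_0(x)$ preserves the conditional distribution on $U$. As $T\to\infty$, the mass outside $U$ tends to zero uniformly in $x$. Take $\iota(x)=h_0(x)+T\nu$ with $T$ large. ∎

**Lemma A.2.** *For $1\le s\le d$, we have $\mu\{h:\gamma_s(p_h)<\eta\}=O(\eta^s)$.*

*Proof.* Suppose $\gamma_s<\eta\le1/(2|V|)$. Since $p_{[1]}\ge1/|V|$, the top $s+1$ logits differ by at most $2|V|\eta$. For a fixed set of $s+1$ tokens, this confines $s$ linearly independent linear forms in $h$ to intervals of length $O(\eta)$. The joint density of these forms is bounded, by the decay assumption on $\mu$. Sum over the finitely many sets of tokens. ∎

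### A.2 A Lemma for the Constructions

The *carrier* of a point in a simplicial complex is the simplex that contains it in its relative interior.

**Lemma A.3.** *Assign a point of $\mathbb R^k$ to each vertex of a finite simplicial complex, and extend affinely on each simplex to a map $f$. For almost every assignment, the following holds. If $f(x_1)=\dots=f(x_\ell)$ and the barycentric coordinate vectors of the $x_i$ are linearly independent, then their carriers $\tau_i$ satisfy*
$$\sum_{i=1}^\ell\dim\tau_i\ge(\ell-1)k.$$

*Proof.* Let the complex have $N$ vertices, so that $\ell\le N$ and the assignments form the space $\mathbb R^{Nk}$. Fix carriers $\tau_1,\dots,\tau_\ell$. The linearly independent tuples form an open subset of the product of their relative interiors.

For each such tuple, equality of the images imposes $(\ell-1)k$ independent linear conditions on the assignment. The pairs consisting of a tuple and a satisfying assignment therefore form a smooth manifold of dimension
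$$\sum_i\dim\tau_i+Nk-(\ell-1)k.$$
If the claimed inequality fails, this dimension is less than $Nk$, so the projection of the manifold to $\mathbb R^{Nk}$ has measure zero. There are only finitely many choices of carriers. ∎
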